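\documentclass[10pt]{article}

\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\metric}{\mathsf d}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dive}{div}

\title{\textbf{Curvature from farthest-of-three labels:\\ a $\sqrt d$ threshold without calibration or isotropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
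\maketitle

\begin{abstract}
We determine how many points of a high-dimensional shell are needed to recover its normalized curvature from distance comparisons alone. To leading order, Euclidean and hyperbolic shells produce the same comparisons, and inversion by farthest-cell entropy therefore requires the dimension, the shell thickness, the radial law, and isotropy. We remove all four requirements. Two comparison statistics, whose leading terms cancel exactly under a reflection, give an explicit estimator of curvature of either sign. For centrally symmetric directions with effective dimension $D$ and a Fisher-information defect $\delta$, its error from $n$ points is $O(\sqrt D/n+\delta\sqrt{D/n}+\delta)$. This rate is minimax optimal for $n\le cD$, even among estimators that see the ranking of all distances. For renormalized Gaussian directions with any well-conditioned covariance in dimension $d$, the threshold for recovery is $n\asymp\sqrt d$. Under isotropy, a single dense unweighted graph attains the same threshold. Under unknown anisotropy, a single graph can fail for every $n$, while comparisons still succeed.
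\end{abstract}

\section{Introduction}

Sample $n$ points independently from a space of constant curvature $K$. For each query point and each three prototypes among them, record which prototype is farthest. We ask when these labels reveal the curvature. If $n$ is at most the dimension, every ranking of the pairwise distances can be realized at every curvature by perturbing a small regular simplex. No pattern of labels then excludes any geometry, and the evidence must be statistical.

We work in the radial model
\begin{equation}
 X=\exp_o(RU),\qquad U\in S^{d-1},\qquad R\perp U,\qquad \rho=\E R .
 \label{eq:model}
\end{equation}
Comparisons do not see the unit of length, so the target is the normalized curvature $\chi=-K\rho^2$. Deng \cite{deng2026} showed that, for uniform $U$ and a thin shell, the conditional entropy of the farthest label converges to one master curve in both Euclidean and hyperbolic space. Curvature only multiplies the argument of that curve, and a change of shell thickness does the same. His inversion for $\chi$ accordingly takes the dimension, thickness, and radial law as inputs. It is not graph-only, and it fails in his anisotropy experiment.

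The missing information appears one order further in the expansion. Let $\sigma$ be the scale of the inner products $\langle U_i,U_j\rangle$, so that $\sigma=d^{-1/2}$ under isotropy, and set
\begin{equation}
 p=\begin{cases}\cosh^{-2}\sqrt{\chi},&\chi\ge0,\\ \cos^{-2}\sqrt{-\chi},&-\pi^2/4<\chi<0.\end{cases}
 \label{eq:p}
\end{equation}
This is a smooth function of $\chi$ with negative derivative. The values $p<1$, $p=1$, and $p>1$ correspond to hyperbolic, flat, and spherical space. Distances are ordered as the scores
\begin{equation}
 T_{ij}\approx a_i+a_j+z_{ij}+\frac\sigma2\left\{p\,(a_i-a_j)^2-z_{ij}^2\right\},
 \label{eq:preview}
\end{equation}
where $a_i$ is a radial effect and $z_{ij}$ is nearly standard Gaussian. The first three terms form the ranking model of \cite{deng2026}. The correction consists of a radial interaction of size $\sigma p$ and a skewness of size $\sigma$. Their ratio is $p$, whatever the dimension, thickness, or angular covariance.

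Both corrections vanish as the dimension grows, and they must be separated from a leading model with infinite-dimensional nuisance parameters. We do this with an exact symmetry. A reflection of the directions of two queries and two prototypes changes the sign of two comparison statistics. Their leading terms are therefore zero for every radial law and every centrally symmetric angular law. The same symmetry lowers their sampling error from $n^{-1/2}$ to nearly $n^{-1}$.

The results are:
\begin{enumerate}
 \item an explicit estimator of $p$ that takes no input except the labels, with error $O(\sqrt D/n+\delta\sqrt{D/n}+\delta)$, where $D=\sigma^{-2}$ and $\delta$ measures the non-Gaussianity of typical angular projections (\cref{thm:upper});
 \item a proof that curvatures are indistinguishable for $n\ll\sqrt d$, even if isotropy, the dimension, and the standardized radial law are known (\cref{thm:iso-lower});
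 \item the minimax rate $\min\{1,\sqrt D/n+\delta\sqrt{D/n}\}$ for $n\le cD$, which gives the exact order of the cost of anisotropy (\cref{thm:minimax});
 \item a graph-only estimator that attains the $\sqrt d$ threshold under isotropy, and a proof that no graph-only estimator works under unknown anisotropy (\cref{thm:graph,prop:nograph}).
\end{enumerate}

The shell model remains an assumption. We require radial--angular independence, central symmetry, and the intermediate regime of \cite{deng2026}, in which radial and angular fluctuations are comparable. Within this model, nothing has to be calibrated.

\section{Related work}

\paragraph{Farthest-cell entropy.}
The closest work is \cite{deng2026}, from which we take the shell model, the target $\chi$, and the leading ranking model. The hyperbolic score there contains a factor $\coth(\sqrt{-K}R_0)$ depending on the query radius $R_0$, and its variation is shown to be negligible at leading order. Our first statistic measures this variation. We neither invert the master curve nor need it to be monotone.

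\paragraph{Geometry from comparisons.}
Uniqueness results for ordinal embedding concern a fixed space that the sample fills in the limit \cite{kleindessner2014,ariascastro2017,coda2026}. Ordinal spreads \cite{tabaghi2020} and clique topology \cite{giusti2015} are rank-based diagnostics of latent geometry. We are not aware of an earlier curvature estimator from comparisons with a guarantee when the dimension exceeds the sample size.

\paragraph{Curvature of latent networks.}
Curvature has been estimated from clique-based distance estimates \cite{lubold2023,wilkins2022} and by maximum likelihood \cite{lixuzhu2026}. These methods use a specified link between distance and edge probability, and the rates in \cite{lixuzhu2026} are for a fixed latent dimension. Our graphs have a hard, unknown threshold, and the unknown dimension may be almost $n^2$.

\paragraph{Detection of high-dimensional geometry.}
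A dense spherical geometric graph can be distinguished from an Erd\H{o}s--R\'enyi graph when $n\gg d^{1/3}$, and not when $n\ll d^{1/3}$ \cite{bder2016}. Anisotropic versions are in \cite{eldan2020,brennan2024}, and Mao and Wee \cite{maowee2026} obtain the exact transition for graphs and for ranks. Those problems ask whether geometry is present. Deciding which geometry is present has the larger threshold $d^{1/2}$. Our graph estimator borrows signed triangles from \cite{bder2016}, degree fitting from \cite{cds2011}, and Tukey's statistic for non-additivity \cite{tukey1949}.

\section{Shell model and second-order score reduction}

\subsection{Model and notation}

Let $\sn$ solve $\sn''=-K\sn$ with $\sn(0)=0$ and $\sn'(0)=1$, and let $\cn=\sn'$. Then $\cn^2+K\sn^2=1$, and \cref{eq:p} reads $p=\cn(\rho)^{-2}$. We assume $R>0$. If $K>0$, we also assume $R<\pi/\sqrt K$ and $\rho<\pi/(2\sqrt K)$. Write $R=\rho+\epsilon\xi$, where $\epsilon=\operatorname{sd}(R)>0$. For independent copies of \cref{eq:model}, let $\metric_{ij}$ be the distance between $X_i$ and $X_j$, and put
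\[
 W_{ij}=\langle U_i,U_j\rangle,\qquad z_{ij}=-W_{ij}/\sigma .
\]
The Fisher information of a density $f$ relative to the standard Gaussian is $I(f)=\int|\nabla\log f(r)+r|^2f(r)\,dr$. It is infinite for a law without a weakly differentiable density. Fix $\Lambda\ge2$.

\begin{definition}[Admissible shells]
\label{def:admissible}
Let $0<\sigma\le\delta$. The direction $U$ is \emph{$(\sigma,\delta)$-regular} if $U$ and $-U$ have the same law, $\E z_{01}^8\le\Lambda$, and
\[
 \E\, I\bigl\{\mathcal L(z_{01},\ldots,z_{07}\mid U_1,\ldots,U_7)\bigr\}\le\delta^2 .
\]
Its \emph{effective dimension} is $D=\sigma^{-2}$. The model is \emph{admissible} if, in addition,
\begin{equation}
 p\le\Lambda,\qquad \E\xi^8\le\Lambda,\qquad
 \Lambda^{-1}\le\lambda:=\frac{\epsilon\cn(\rho)}{\sigma\sn(\rho)}\le\Lambda .
 \label{eq:admissible}
\end{equation}
\end{definition}

For uniform $U$ and $K\le0$, $\lambda$ is the radial-to-angular ratio of \cite{deng2026}. The radial law may be discrete, skewed, or unbounded. The number seven comes from the degree of the weights in \cref{eq:weights}. The next proposition, proved in \cref{app:acg}, covers directions obtained by stretching coordinates and renormalizing, as in the stress test of \cite{deng2026}.

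\begin{proposition}[Anisotropic Gaussian directions]
\label{prop:acg}
Let $U=\Sigma^{1/2}g/|\Sigma^{1/2}g|$ with $g\sim N(0,I_d)$, and set
\[
 \sigma^2=\frac{\tr\Sigma^2}{(\tr\Sigma)^2},\qquad
 \delta_\Sigma^2=\frac{\tr\Sigma^4}{(\tr\Sigma^2)^2}.
\]
There are absolute constants $c,C>0$ such that $U$ is $(\sigma,C\delta_\Sigma)$-regular whenever $\delta_\Sigma\le c$ and $\Lambda\ge C$.
\end{proposition}

If the condition number of $\Sigma$ is bounded, then $D\asymp d$ and $\delta_\Sigma\asymp d^{-1/2}$. More generally, $\delta_\Sigma\to0$ whenever no single eigenvalue carries a fixed fraction of $\tr\Sigma^2$.

Unless called absolute, constants below depend only on $\Lambda$. For the rest of this section and the next, the model is admissible and $\delta$ is smaller than a suitable constant. The bound in \cref{thm:upper} is trivial otherwise.

\subsection{Score reduction}

In all three geometries the law of cosines is
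\begin{equation}
 2\sn^2(\metric_{ij}/2)=2\sn^2\{(R_i-R_j)/2\}+\sn(R_i)\sn(R_j)(1-W_{ij}).
 \label{eq:cosines}
\end{equation}
Distances are therefore ordered exactly as
\begin{equation}
 T_{ij}:=\frac1\sigma\log\frac{2\sn^2(\metric_{ij}/2)}{\sn^2(\rho)}
 =a_i+a_j+\frac1\sigma\log(1+\sigma z_{ij}+m_{ij}),
 \label{eq:score}
\end{equation}
where
\[
 a_i=\frac1\sigma\log\frac{\sn(R_i)}{\sn(\rho)},\qquad
 m_{ij}=\frac{2\sn^2\{(R_i-R_j)/2\}}{\sn(R_i)\sn(R_j)} .
\]

Take fourteen independent points, and call seven of them rows and seven columns. Regard $T$ and $z$ as $7\times7$ arrays, and let $Z$ be an independent array of independent standard Gaussians. Put
\[
 \Xi=1+\max_i|\xi_i|,\qquad L=\sigma^{-1/4},\qquad \mathcal E=\{\Xi\le L\}.
\]
The eighth-moment assumptions give
\begin{equation}
 \Pp(\mathcal E^c)+\Pp\{\max|z_{ij}|>L\}\le C\sigma^2 .
 \label{eq:truncation}
\end{equation}
Since $K\sn^2(\rho)/\cn^2(\rho)=p-1$, we have $K(R_i-\rho)^2=O(\sigma^2\Xi^2)$. On $\mathcal E$, the formula $\sn(\rho+r)=\sn(\rho)\cn(r)+\cn(\rho)\sn(r)$ then gives $\sn(R_i)/\sn(\rho)=1+\lambda\sigma\xi_i+O(\sigma^2\Xi^2)$. Likewise, the numerator of $m_{ij}$ divided by $\sn^2(\rho)$ equals $\frac12p\lambda^2\sigma^2(\xi_i-\xi_j)^2\{1+O(\sigma^2\Xi^2)\}$. Hence, on $\mathcal E$,
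\begin{equation}
 a_i=\lambda\xi_i+O(\sigma\Xi^2),\qquad
 m_{ij}=\tfrac12p\sigma^2(a_i-a_j)^2+O(\sigma^3\Xi^3).
 \label{eq:radial}
\end{equation}

The Gaussian approximation of $z$ has error $\delta$, which is at least as large as the signal $\sigma$. Part (b) of the next lemma therefore keeps the true array $z$ in the leading term and uses the Gaussian only in the correction.

\begin{lemma}[Second-order score reduction]
\label{lem:reduction}
\leavevmode
\begin{enumerate}[label=(\alph*)]
 \item Condition on all radii and on the column directions. The total variation distance $\Upsilon$ between the conditional laws of $T$ and $(\lambda\xi_i+\lambda\xi_j+Z_{ij})$ satisfies $\E\Upsilon^2\le C\delta^2$. The same holds with rows in place of columns.
 \item Let $h$ be a measurable function of the array with $|h|\le1$, and let $G(S)=\E h(S+Z)$. On $\mathcal E$, with $S_{ij}=a_i+a_j$ and $\mu_{ij}=\{p(a_i-a_j)^2-1\}/2$,
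 \[
  \E\{h(T)\mid\text{radii}\}=\E\{h(S+z)\mid\text{radii}\}
  +\sigma\sum_{i,j}\Bigl(\mu_{ij}\partial_{ij}-\tfrac12\partial_{ij}^3\Bigr)G(S)+O(\sigma\delta\,\Xi^6).
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix radii in $\mathcal E$. Choose a smooth $\vartheta$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and define
\[
 \nu_{ij}(r)=\vartheta(r/L)\left\{\sigma^{-1}\log(1+\sigma r+m_{ij})-r\right\}.
\]
Write $\nu(z)$ for the array $(\nu_{ij}(z_{ij}))$. Then $T=S+z+\nu(z)$ unless $\max|z_{ij}|>L$. On the support of $\nu_{ij}$ we have $|r|+\Xi\le3L$, and so
\begin{equation}
 |\nu_{ij}|\le C\sigma(|r|+\Xi)^2,\qquad
 |\nu_{ij}'|\le C\sigma(|r|+\Xi),\qquad
 |\nu_{ij}''|\le C\sigma .
 \label{eq:nu}
\end{equation}
In particular, $|\nu_{ij}'|\le1/2$.

\emph{Step 1: the Gaussian array.} The variable $\sigma^{-1}\log(1+\sigma Z_{ij}+m_{ij})$, where defined, has density $e^{\sigma r}\phi\{(e^{\sigma r}-1-m_{ij})/\sigma\}$. For $|r|\le L$, Taylor expansion and \cref{eq:radial} show that this equals
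\[
 \phi(r)\left\{1+\sigma s_{ij}(r)+O\bigl(\sigma^2(|r|+\Xi)^6\bigr)\right\},
 \qquad s_{ij}(r)=\mu_{ij}r-\tfrac12(r^3-3r).
\]
The cutoff and the region $|r|>L$ contribute $O(\sigma^2\Xi^6)$ in $L^1$. Multiplying over the entries, we find that $Z+\nu(Z)$ has density
\begin{equation}
 \prod_{i,j}\phi(r_{ij})\cdot\Bigl\{1+\sigma\sum_{i,j}s_{ij}(r_{ij})\Bigr\}+O_{L^1}(\sigma^2\Xi^6).
 \label{eq:gauss-density}
\end{equation}

\emph{Step 2: proof of (a).} Given the column directions, the rows of $z$ are independent with a common density $f$, and $\E I(f)\le\delta^2$. The Gaussian logarithmic Sobolev inequality \cite{gross1975} bounds the relative entropy of $f$ by $I(f)/2$. By Pinsker's inequality, the conditional law of $z$ is within $C\sqrt{I(f)}$ of that of $Z$. Since $\sigma\Xi^4\le1$, \cref{eq:gauss-density} gives $\TV\{Z+\nu(Z),Z\}\le C\sigma\Xi^2$. Replacing $a_i$ by $\lambda\xi_i$ costs another $C\sigma\Xi^2$. Thus, on $\mathcal E$,
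\[
 \Upsilon\le\Pp\{\max|z_{ij}|>L\mid\text{columns}\}+C\sqrt{I(f)}+C\sigma\Xi^2 .
\]
Squaring, averaging, and using \cref{eq:truncation} and $\sigma\le\delta$ proves (a).

\emph{Step 3: proof of (b).} Let $\zeta$ be the array whose $i$th row is $-\nabla\log f$ evaluated at the $i$th row of $z$. Then $\E\,\partial_{ij}\psi(z)=\E\,\psi(z)\zeta_{ij}$ for $\psi\in C_c^\infty$, and $\E|\zeta-z|^2\le7\delta^2$. Take such a $\psi$ with $|\psi|\le1$. For $s\in[0,1]$, put
\[
 \bar\nu_{ij}=\frac{\nu_{ij}}{1+s\nu_{ij}'},\qquad
 \Psi_s(r)=\psi\{r+s\nu(r)\}\sum_{i,j}\bigl\{r_{ij}\bar\nu_{ij}(r_{ij})-\bar\nu_{ij}'(r_{ij})\bigr\}.
\]
The chain rule and integration by parts give
\[
 \frac d{ds}\E\psi\{z+s\nu(z)\}
 =\E\Psi_s(z)+\sum_{i,j}\E\bigl[\psi\{z+s\nu(z)\}\,\bar\nu_{ij}(z_{ij})(\zeta_{ij}-z_{ij})\bigr].
\]
The last sum is $O(\sigma\delta\Xi^2)$ by \cref{eq:nu} and Cauchy--Schwarz. For $Z$, the same identity holds without that sum.

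By \cref{eq:nu}, $|\Psi_s(r)|\le C\sigma(|r|+\Xi)^3$. The squared Hellinger distance between $z$ and $Z$ is at most their relative entropy, which is $O(\delta^2)$ by Step 2 and convexity. Cauchy--Schwarz therefore gives
\[
 |\E\Psi_s(z)-\E\Psi_s(Z)|\le C\delta\,\{\E\Psi_s(z)^2+\E\Psi_s(Z)^2\}^{1/2}\le C\sigma\delta\Xi^3 .
\]
Integrating in $s$, we obtain
\[
 \E\psi\{z+\nu(z)\}-\E\psi(z)=\E\psi\{Z+\nu(Z)\}-\E\psi(Z)+O(\sigma\delta\Xi^3).
\]
This bounds the total variation of a finite signed measure, so it extends to all measurable $|\psi|\le1$. Apply it to $\psi=h(S+\cdot)$ and use \cref{eq:truncation,eq:gauss-density}. Finally, multiplication by $Z_{ij}$ and by $Z_{ij}^3-3Z_{ij}$ inside $\E h(S+Z)$ produces $\partial_{ij}G$ and $\partial_{ij}^3G$, respectively.
\end{proof}

\section{Calibration-free curvature recovery}

\subsection{The estimator}

The estimator uses comparisons $\metric_{xu}<\metric_{xv}$ with a common point $x$, and farthest-of-three labels supply these. There are almost surely no ties. For a given query, repeatedly discarding the farthest of three prototypes isolates the two nearest. Using one of them as the third prototype then orders all the others. Thus $O(n^2\log n)$ adaptively chosen labels determine every comparison except one per query. We resolve these exceptions arbitrarily. This changes each average below by $O(n^{-2})$, which we ignore.

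For distinct indices $x,y,u,v$, define the \emph{reflection contrasts}
\begin{align}
 H_1&=\one\{\metric_{xu}<\metric_{xv}\}-\one\{\metric_{yu}<\metric_{yv}\},\label{eq:H1}\\
 H_2&=\one\{\metric_{xu}<\metric_{xv}<\metric_{yv}\}-\one\{\metric_{xu}<\metric_{yu}<\metric_{yv}\}.\label{eq:H2}
\end{align}
The first compares two queries on the same pair of prototypes. The second compares the two increasing paths across a $2\times2$ block. Both have mean zero by exchangeability, so we weight them by evidence about the radii. Let
\[
 \widehat P_{xy}=\frac1{n-2}\#\{w\ne x,y:\metric_{wx}<\metric_{wy}\}.
\]
With $\ell(P)=P(1-P)$, set
\begin{equation}
 \omega_1(P,P')=\ell(P)^2\ell(P')^2(2P-1)(2P'-1),\qquad
 \omega_2(P,P')=\ell(P)^2\ell(P')^2(P-P').
 \label{eq:weights}
\end{equation}

Three universal functions normalize the weighted contrasts. Let $g$ be the $N(0,2)$ density. For independent standard Gaussians, let $J(s,t)=\Pp(Z_1-Z_2<s,\ Z_2-Z_3<t)$. This function is symmetric, and
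\[
 J_2(s,t):=\partial_tJ=g(t)\,\Phi\bigl\{\sqrt{2/3}\,(s+t/2)\bigr\},\qquad
 j(s,t):=\partial_s\partial_tJ=\frac{e^{-(s^2+st+t^2)/3}}{2\pi\sqrt3}.
\]
Define
\begin{equation}
 B_1=\alpha\beta\,g(\beta),\qquad
 B_2=(\alpha-\beta)\,j(\alpha,\beta),\qquad
 B_3=\alpha\beta\{J_2(\alpha,\beta)-J_2(\beta,\alpha)\}.
 \label{eq:B}
\end{equation}
Under the change of variables $P=\Phi(\alpha/\sqrt2)$, $P'=\Phi(\beta/\sqrt2)$, put
\[
 \mathsf c_1(P,P')=\omega_1B_1,\qquad \mathsf c_2(P,P')=\omega_2B_2,\qquad \mathsf c_3(P,P')=\omega_2B_3,
\]
with value zero on the boundary of $[0,1]^2$. These functions are Lipschitz. Indeed, $|B_k|+|\nabla B_k|\le C(1+|\alpha|)(1+|\beta|)$, while $dP=g(\alpha)\,d\alpha$ and $\ell(P)\le Cg(\alpha)$, and similarly for $P'$.

\begin{definition}[Curvature estimator]
Let $\widehat\theta_k$ and $\widehat c_k$ be the averages of $\omega_k(\widehat P_{xy},\widehat P_{uv})H_k$ and $\mathsf c_k(\widehat P_{xy},\widehat P_{uv})$, respectively, over all distinct $x,y,u,v$. Set
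\begin{equation}
 \widehat\sigma=\frac{\widehat\theta_2-\widehat c_3\widehat\theta_1/\widehat c_1}{\widehat c_2},\qquad
 \widehat p=\frac{\widehat\theta_1}{\widehat c_1\widehat\sigma},
 \label{eq:estimator}
\end{equation}
with both equal to $1$ if a denominator vanishes.
\end{definition}

There are no tuning parameters, and the computation takes $O(n^4)$ operations.

\subsection{Exact cancellation}

Label the rows of the $7\times7$ array $x,y,w_1,\ldots,w_5$ and the columns $u,v,w_1',\ldots,w_5'$. The polynomials $\omega_k$ have degree at most five in each variable. In $\omega_k$, replace each monomial $P^e(P')^{e'}$ by
\[
 \prod_{l\le e}\one\{T_{xw_l'}<T_{yw_l'}\}\prod_{l\le e'}\one\{T_{w_lu}<T_{w_lv}\},
\]
and multiply the result by $H_k$, written in terms of $T$. This defines a bounded function $h_k(T)$ of the array. It is a weight that depends only on the \emph{witness} entries, those in a row $w_l$ or a column $w_l'$, times a contrast that depends only on the four \emph{core} entries.

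\begin{proposition}[Reflection identity]
\label{prop:reflection}
Let $S_{ij}=a_i+a_j$ for arbitrary real numbers $a_i$. Then $\E h_k(S+z)=\E h_k(S+Z)=0$ for $k=1,2$.
\end{proposition}

\begin{proof}
Exchange $U_x$ with $U_y$, exchange $U_u$ with $U_v$, and negate all column directions. This preserves the joint law of the directions. It maps $z$ to the array $z^*$ obtained by swapping rows $x,y$, swapping columns $u,v$, and changing all signs. The same operation preserves the law of $Z$.

Write $Q=S+z$ and $Q^*=S+z^*$. By additivity of $S$,
\[
 Q^*_{wv}-Q^*_{wu}=Q_{wv}-Q_{wu},\qquad Q^*_{yw'}-Q^*_{xw'}=Q_{yw'}-Q_{xw'}
\]
for all witnesses $w,w'$, so the weight is unchanged. On the core,
\[
 Q^*_{xv}-Q^*_{xu}=Q_{yv}-Q_{yu},\qquad Q^*_{yv}-Q^*_{xv}=Q_{yu}-Q_{xu}.
\]
The operation is an involution, so it exchanges the two events in \cref{eq:H1}, and also the two events in \cref{eq:H2}. Hence $h_k(Q^*)=-h_k(Q)$.
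\end{proof}

For independent copies of $\xi$, let $P_{xy}=\Phi\{\lambda(\xi_y-\xi_x)/\sqrt2\}$ and $c_k=\E\,\mathsf c_k(P_{xy},P_{uv})$.

\begin{lemma}[Means of the contrasts]
\label{lem:means}
We have
\[
 \E h_1(T)=\sigma pc_1+O(\sigma\delta),\qquad
 \E h_2(T)=\sigma(c_2+pc_3)+O(\sigma\delta).
\]
Moreover, $c_1$ and $c_2$ are bounded below by a positive constant.
\end{lemma}

\begin{proof}
Apply \cref{lem:reduction}(b). Its leading term is zero by \cref{prop:reflection}. The function $G$ is the product of a function of the witness entries and one of
\begin{align*}
 \mathcal H_1(S)&=\Phi\{(S_{xv}-S_{xu})/\sqrt2\}-\Phi\{(S_{yv}-S_{yu})/\sqrt2\},\\
 \mathcal H_2(S)&=J(S_{xv}-S_{xu},\,S_{yv}-S_{xv})-J(S_{yu}-S_{xu},\,S_{yv}-S_{yu}).
\end{align*}
Both vanish on additive arrays, so derivatives in the witness entries contribute nothing. Put $\alpha=a_y-a_x$ and $\beta=a_v-a_u$. At $S_{ij}=a_i+a_j$, the witness factor equals $\omega_k\{\Phi(\alpha/\sqrt2),\Phi(\beta/\sqrt2)\}$.

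Up to an additive array, $\mu_{ij}$ equals $-p(a_i-a_x)(a_j-a_u)$. On the core, this is $-p\alpha\beta$ at the entry $yv$ and zero elsewhere. Derivatives of $\mathcal H_k$ in additive directions vanish, and therefore
\[
 \sum\mu_{ij}\partial_{ij}\mathcal H_1=-p\alpha\beta\,\partial_{yv}\mathcal H_1=pB_1,\qquad
 \sum\mu_{ij}\partial_{ij}\mathcal H_2=-p\alpha\beta\,\partial_{yv}\mathcal H_2=pB_3 .
\]
The third derivatives of each term of $\mathcal H_1$ sum to zero. For a term $J(s,t)$ of $\mathcal H_2$, their sum is
\[
 \{-\partial_s^3+(\partial_s-\partial_t)^3+\partial_t^3\}J=-3(\partial_s-\partial_t)\,j=(s-t)\,j(s,t).
\]
The two terms have $(s,t)=(\beta,\alpha)$ and $(s,t)=(\alpha,\beta)$, so $-\frac12\sum\partial_{ij}^3\mathcal H_2=B_2$.

Now average over the radii. The event $\mathcal E^c$ contributes $O(\sigma^2)$. By \cref{eq:radial} and the Lipschitz property of $\mathsf c_k$, replacing $a_i$ by $\lambda\xi_i$ also costs $O(\sigma^2)$. This proves the two expansions.

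The function $\mathsf c_1$ is nonnegative and is positive when $\alpha\beta\ne0$. The function $\mathsf c_2$ is nonnegative and is positive when $\alpha\ne\beta$. Thus $c_1,c_2>0$ for every nondegenerate law of $\xi$. The laws with mean zero, variance one, and eighth moment at most $\Lambda$ form a weakly compact set. Since $c_k$ is jointly continuous in the law and in $\lambda\in[\Lambda^{-1},\Lambda]$, the lower bound is uniform.
\end{proof}

\subsection{Recovery theorem}

\begin{theorem}[Curvature from labels alone]
\label{thm:upper}
For every admissible model and every $n\ge14$,
\[
 \E\min\left\{1,\ |\widehat p-p|+\left|\frac{\widehat\sigma}{\sigma}-1\right|\right\}
 \le C\left(\frac{\sqrt D}{n}+\delta\sqrt{\frac Dn}+\delta\right).
\]
\end{theorem}

\begin{proof}
Expand the polynomials $\omega_k(\widehat P_{xy},\widehat P_{uv})$. Then $\widehat\theta_k$ is an average of $h_k$ over $14$-tuples of sample points, and a fraction $O(1/n)$ of these tuples contain a repeated index. Hence $\widehat\theta_k$ is within $C/n$ of the $U$-statistic $\theta_k^U$ that averages $h_k$ over distinct $14$-tuples.

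In the variance of $\theta_k^U$, disjoint tuples are independent. A fraction $O(1/n)$ of the pairs of tuples share exactly one point, and a fraction $O(1/n^2)$ share more. As in \cite{hoeffding1948}, this gives
\[
 \operatorname{Var}\theta_k^U\le\frac Cn\max_i\E\bigl[\E\{h_k(T)\mid X_i\}^2\bigr]+\frac C{n^2},
\]
where $i$ ranges over the fourteen positions. If $i$ is a column, condition further on all radii and all column directions. The kernel has mean zero under the Gaussian array of \cref{lem:reduction}(a), by \cref{prop:reflection}. Its conditional mean is therefore at most $C\Upsilon$ in absolute value. Rows are treated in the same way, so the maximum is $O(\delta^2)$. Together with \cref{lem:means}, this yields
\begin{equation}
 \E\left|\frac{\widehat\theta_1}\sigma-pc_1\right|+\E\left|\frac{\widehat\theta_2}\sigma-c_2-pc_3\right|
 \le C\left(\frac1{n\sigma}+\frac{\delta}{\sigma\sqrt n}+\delta\right).
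 \label{eq:theta-error}
\end{equation}

Given $X_x$ and $X_y$, the variable $\widehat P_{xy}$ is an average of $n-2$ independent indicators. By \cref{lem:reduction}(a), their conditional mean is within $C\delta$ of $P_{xy}$ in $L^1$. Thus $\E|\widehat P_{xy}-P_{xy}|\le C(n^{-1/2}+\delta)$. The average of $\mathsf c_k(P_{xy},P_{uv})$ is a bounded $U$-statistic with mean $c_k$, and $\mathsf c_k$ is Lipschitz. Consequently,
\begin{equation}
 \E|\widehat c_k-c_k|\le C(n^{-1/2}+\delta).
 \label{eq:c-error}
\end{equation}
Since $\delta\ge\sigma$, this is bounded by a constant times the right side of \cref{eq:theta-error}.

Let $e$ be the sum of the five absolute errors in \cref{eq:theta-error,eq:c-error}. If $e=0$, then \cref{eq:estimator} returns $(\sigma,p)$ exactly. The quantities $p$ and $c_k$ are bounded, and $c_1,c_2$ are bounded below. Hence $|\widehat p-p|+|\widehat\sigma/\sigma-1|\le Ce$ whenever $e$ is less than some constant $e_0>0$. Otherwise the truncated loss is at most $1\le e/e_0$. Taking expectations completes the proof.
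\end{proof}

\paragraph{Remark.}
If $\chi$ is known to lie in a compact subinterval of $(-\pi^2/4,\infty)$, clipping $\widehat p$ and inverting \cref{eq:p} gives the same bound for $\chi$. For Gaussian directions with bounded condition number, the bound is $C(\sqrt d/n+1/\sqrt d)$. The estimator is then consistent as soon as $d\to\infty$ and $n/\sqrt d\to\infty$.

\section{Lower bounds}

\subsection{Two-point shells and Gram shifts}

Fix $p\in(0,1]$ and $b\in(0,1/2]$, and choose $K\le0$ and $\rho$ with $\cn(\rho)^{-2}=p$. Let $\xi$ be a uniform sign. Choose $\epsilon<\rho$ so that
\[
 \sn(\epsilon)/\cn(\epsilon)=b\,\sn(\rho)/\cn(\rho).
\]
Then $\lambda\sigma\in[b,2b]$. With $y_i=1+b\xi_i$, we have $\sn(R_i)=\sn(\rho)\cn(\epsilon)y_i$. Dividing \cref{eq:cosines} by $\sn^2(\rho)\cn^2(\epsilon)$ shows that $\metric_{ij}$ is a strictly increasing function of
\begin{equation}
 M_{ij}=y_iy_j(1-W_{ij})+2b^2p\,\one\{\xi_i\ne\xi_j\}.
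 \label{eq:two-point}
\end{equation}
We call this the \emph{two-point shell} with parameters $(p,b)$. At fixed $b$, a change of curvature acts as a translation of the Gram matrix.

\begin{lemma}[Translation of a Gram matrix]
\label{lem:shift}
Let $W$ be the Gram matrix of $n$ independent uniform points of $S^{d-1}$, where $d\ge12$ and $2\le n\le d/2$. For every symmetric $\Delta$ with zero diagonal,
\[
 \TV(W,W+\Delta)\le\Bigl(d\sum_{i<j}\Delta_{ij}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The off-diagonal entries have density $f$ proportional to $(\det W)^{(d-n-1)/2}$ on the positive definite matrices \cite[Chapter~5]{muirhead1982}. Extended by zero, $f$ is continuously differentiable. Writing $W^{ij}$ for the entries of $W^{-1}$, we get
\[
 2\TV(W,W+\Delta)\le\int|\partial_\Delta f|=(d-n-1)\,\E\Bigl|\sum_{i<j}\Delta_{ij}W^{ij}\Bigr|.
\]
Sign changes of individual points show that distinct $W^{ij}$, $i<j$, are orthogonal in $L^2$.

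Realize the points as $g_i/|g_i|$ with $g_i$ standard Gaussian. The $(1,2)$ entry of the inverse Wishart matrix $(\langle g_i,g_j\rangle)^{-1}$ is $W^{12}/(|g_1||g_2|)$. Its second moment is $\{(d-n)(d-n-1)(d-n-3)\}^{-1}$ \cite{vonrosen1988}. The lengths are independent of $W$, and $\E|g_i|^{-2}=1/(d-2)$. Therefore
\[
 (d-n-1)^2\,\E(W^{12})^2=\frac{(d-n-1)(d-2)^2}{(d-n)(d-n-3)}\le4d .
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}[Indistinguishability below $\sqrt d$]
\label{thm:iso-lower}
Let $d\ge12$, $2\le n\le d/2$, and $p_0,p_1\in(0,1]$. Consider the two-point shells with parameters $(p_0,d^{-1/2})$ and $(p_1,d^{-1/2})$ and uniform directions in $S^{d-1}$. The laws of the arrays $(M_{ij})_{i<j}$, and hence of the complete rankings of distances, are within total variation distance
\[
 2n\,|p_0-p_1|/\sqrt d .
\]
\end{theorem}

\begin{proof}
Condition on the signs. By \cref{eq:two-point}, the two laws differ by a translation of $W$. Its entries have size $2|p_0-p_1|/(d-1)$ on at most $n^2/4$ pairs and are zero elsewhere. Apply \cref{lem:shift} and average over the signs.
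\end{proof}

These two models share the dimension, the angular law, and the standardized radial law. Only the curvature and the thickness differ. In particular, the thickness needed for entropy inversion cannot itself be calibrated from comparisons among $o(\sqrt d)$ points.

\subsection{The cost of anisotropy}

Let $V$ and $V'$ be uniform on $S^{d-1}$ and $S^{d'-1}$, and let $\eta$ have density $\cos^2(\pi r/2)$ on $[-1,1]$, all independent. For $h_*^2\in[1/7,1/2]$ and $\delta_*\in[0,1/10]$, define the \emph{padded direction}
\begin{equation}
 U=\bigl(hV,\sqrt{1-h^2}\,V'\bigr),\qquad h=h_*e^{\delta_*\eta}.
 \label{eq:padded}
\end{equation}
Then $W_{ij}=h_ih_j\langle V_i,V_j\rangle+W_{ij}'$, where $|W_{ij}'|\le|\langle V_i',V_j'\rangle|$.

We use the following standard criterion \cite{nualart2006}. If a random vector $\zeta$ satisfies $\E\nabla\psi(z)=\E\psi(z)\zeta$ for all $\psi\in C_c^\infty$, then $z$ has a density $f$ with $-\nabla\log f(z)=\E(\zeta\mid z)$. Hence
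\begin{equation}
 I(f)\le\E|\zeta-z|^2 .
 \label{eq:score-criterion}
\end{equation}

\begin{lemma}[Regularity of padded directions]
\label{lem:padded}
If $d$ and $\Lambda$ exceed an absolute constant and $d'\ge d^2$, then \cref{eq:padded} is $(\sigma,C(\delta_*+d^{-1/2}))$-regular with $\sigma=h_*^2/\sqrt d$ and $C$ absolute.
\end{lemma}

\begin{proof}
Symmetry and the moment bound are immediate. Put $z_k^V=-\sqrt d\langle V_0,V_k\rangle$ for $1\le k\le7$. By \cref{prop:acg}, this vector has a conditional score $\zeta^V$ with $\E|\zeta^V-z^V|^2\le C/d$. We have
\[
 z_{0k}=e^{\delta_*(\eta_0+\eta_k)}z_k^V-W_{0k}'/\sigma .
\]
Conditioning also on $\eta_0$ and $V_0'$ shows that $\zeta_k=e^{-\delta_*(\eta_0+\eta_k)}\zeta_k^V$ satisfies the integration-by-parts identity given $U_1,\ldots,U_7$. Its $L^2$ distance from $z_{0k}$ is at most $C(d^{-1/2}+\delta_*+\sqrt{d/d'})$. Apply \cref{eq:score-criterion}.
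\end{proof}

Let $\mathcal P(D,\delta)$ consist of the admissible models, in any ambient dimension, whose directions are $(\sigma,\delta)$-regular for some $\sigma\ge D^{-1/2}$.

\begin{theorem}[Minimax rate]
\label{thm:minimax}
There is an absolute constant $C_0$ with the following property. If $\Lambda\ge C_0$, $C_0D^{-1/2}\le\delta\le1$, and $14\le n\le D/C_0$, then
\[
 \inf_{\widetilde p}\ \sup_{\mathcal P(D,\delta)}\E\min\{1,|\widetilde p-p|\}
 \asymp\min\left\{1,\ \frac{\sqrt D}n+\delta\sqrt{\frac Dn}\right\}.
\]
The infimum may be taken over functions of the farthest-of-three labels or over functions of the complete ranking of distances.
\end{theorem}

\begin{proof}
The upper bound is \cref{thm:upper}, since $\delta\le\delta\sqrt{D/n}$. For the lower bound we use Le Cam's two-point inequality \cite{tsybakov2009}. If two models give observations within total variation distance $1/2$, and $|p_0-p_1|\le1$, then the risk is at least $|p_0-p_1|/8$.

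For the first term, apply \cref{thm:iso-lower} with $d=\lfloor D\rfloor$, $p_0=1$, and $p_1=1-\min\{1/2,\sqrt d/(4n)\}$. Both models belong to $\mathcal P(D,\delta)$ by \cref{prop:acg}.

For the second term, let $d=\lfloor D/9\rfloor$, $b_*=1/(4\sqrt d)$, and $\delta_*=c\delta$ for a small absolute $c$. For $q\in[1/2,3/4]$, take the two-point shell with $p=1-q$ and $b=b_*/q$. Give it padded directions with $h_*^2=1/(4q)$. Then $\sigma=b\ge D^{-1/2}$, and the model belongs to $\mathcal P(D,\delta)$ by \cref{lem:padded}. Since $2\,\one\{\xi_i\ne\xi_j\}=1-\xi_i\xi_j$, \cref{eq:two-point} gives
\begin{equation}
 qM_{ij}+1-q-qpb^2
 =(1+b_*\xi_i)(1+b_*\xi_j)-\tfrac14e^{L_i+L_j}\langle V_i,V_j\rangle-qy_iy_jW_{ij}',
 \label{eq:aniso-array}
\end{equation}
where $L_i=\log(1+b_*\xi_i/q)+\delta_*\eta_i$.

Given everything except the $V_i$, the last term acts as a translation of their Gram matrix. By \cref{lem:shift}, deleting it changes the law of the array by at most $Cn\sqrt{d/d'}$. Choose $d'$ so that this is at most $1/8$.

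The remaining array depends on $q$ only through the law of $(\xi_i,L_i)$. Given $\xi_i$, changing $q_0$ to $q_1$ translates $L_i$ by at most $Cb_*|q_0-q_1|$. The square root of the density of $\eta$ has a square-integrable derivative. The Hellinger distance for one point is therefore at most $Cb_*|q_0-q_1|/\delta_*$. For $n$ points, the total variation distance is at most $C\sqrt n\,b_*|q_0-q_1|/\delta_*$. This is at most $1/4$ when $|q_0-q_1|=c'\min\{1,\delta\sqrt{D/n}\}$ with $c'$ small. The two rankings are then within distance $1/2$, as required.
\end{proof}

Thus, when $\delta\to0$, the sample size needed for recovery has order $\max\{\sqrt D,\delta^2D\}$. Anisotropy leaves the order $\sqrt D$ unchanged exactly when $\delta=O(D^{-1/4})$.

\section{Graph-only inference}

\subsection{Isotropic directions}

Suppose that we observe only the graph joining two points when their distance is at most an unknown radius. Equivalently, $A_{ij}=\one\{T_{ij}\le t\}$ for an unknown $t$. We assume that $U$ is uniform on $S^{d-1}$ with $d$ unknown, that \cref{eq:admissible} holds with $\sigma=d^{-1/2}$, and that $|\xi|\le\Lambda$ and $|t|\le\Lambda$. The last condition keeps the edge density away from $0$ and $1$.

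Let $F$ be an antiderivative of $\Phi$ and let $B=\Lambda+2\Lambda^2$. Let $\widehat x$ minimize the convex function
\[
 \mathcal L(x)=\sum_{i<j}\{F(x_i+x_j)-A_{ij}(x_i+x_j)\}
\]
over $[-B,B]^n$, and let $\widetilde x$ be $\widehat x$ minus its average. For $i\ne j$, put $\widehat\phi_{ij}=\phi(\widehat x_i+\widehat x_j)$ and $\widehat Y_{ij}=A_{ij}-\Phi(\widehat x_i+\widehat x_j)$. All matrices in this section have zero diagonal unless they are products. Define
\begin{equation}
 \widehat\gamma=\frac{\sum_{i\ne j}\widetilde x_i\widetilde x_j\widehat Y_{ij}/\widehat\phi_{ij}}{|\widetilde x|^4},\qquad
 \widehat\sigma_A=\frac{\tr\widehat Y^3}{\tr\widehat\phi^{\,3}},\qquad
 \widehat p_A=\frac{\widehat\gamma}{\widehat\sigma_A}-1,
 \label{eq:graph-estimator}
\end{equation}
with $\widehat p_A=1$ if a denominator vanishes.

\begin{theorem}[Curvature from one graph]
\label{thm:graph}
Under these assumptions,
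\[
 \E\min\{1,|\widehat p_A-p|\}\le C\left(\frac{\sqrt d}n+\frac1{\sqrt d}\right).
\]
For $\Lambda\ge C_0$ and $C_0\le n\le d/2$, with $C_0$ absolute, every graph-only estimator has worst-case risk at least $c\min\{1,\sqrt d/n\}$.
\end{theorem}

\begin{proof}
For the lower bound, apply \cref{thm:iso-lower} to the graph $\one\{M_{ij}\le1\}$. Its threshold is $t=\sigma^{-1}\log\cn^2(\epsilon)=O(\sigma)$ in both models.

For the upper bound, put $\iota=1/n+\sigma^2$, which we may assume to be small. Write $O_1(r)$ for a random variable whose $L^1$ norm is $O(r)$. We use two facts about uniform directions. First, given the radii, functions of the edges on two vertex sets with at most one common vertex are independent, by rotation invariance. Second, the first two coordinates of $\sqrt d\,U$ are within total variation distance $O(1/d)$ of a standard Gaussian pair \cite{diaconis1987}.

\emph{Step 1: edge probabilities.} By \cref{eq:score}, $A_{ij}=\one\{z_{ij}\le r_{ij}\}$ with $r_{ij}=(e^{\sigma(t-a_i-a_j)}-1-m_{ij})/\sigma$. Put
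\[
 x_i=(t/2-a_i)+\tfrac12\sigma(1-p)(t/2-a_i)^2,\qquad \gamma=\sigma(1+p).
\]
Then $|x_i|\le B$, and \cref{eq:radial} gives $r_{ij}=x_i+x_j+\gamma x_ix_j+O(\sigma^2)$. The edge probability given the radii is $\pi_{ij}=\Phi(r_{ij})+O(\sigma^2)$. The residuals $Y_{ij}=A_{ij}-\pi_{ij}$, $i<j$, are conditionally centered and uncorrelated.

\emph{Step 2: the fitted radial effects.} Let $e=\widehat x-x$. Since $\sum_{i<j}(e_i+e_j)^2\ge(n-2)|e|^2$, the function $\mathcal L$ is $cn$-strongly convex on the box. Hence $|e|\le C|\nabla\mathcal L(x)|/n$. Also $\partial_i\mathcal L(x)=-\sum_jY_{ij}+O(n\sigma)$, so
\begin{equation}
 \E|e|^2\le Cn\iota .
 \label{eq:e}
\end{equation}
The $x_i$ are independent and bounded, with variance $\lambda^2+O(\sigma)$. By \cref{eq:e} and Chebyshev's inequality, $|\widetilde x|^2\ge cn$ outside an event of probability $O(\iota)$.

\emph{Step 3: the interaction.} Taylor expansion gives
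\begin{equation}
 \widehat Y_{ij}=Y_{ij}+\widehat\phi_{ij}(\gamma x_ix_j-e_i-e_j)+O(\sigma^2+e_i^2+e_j^2).
 \label{eq:residual}
\end{equation}
Substitute this into the numerator of $\widehat\gamma$. The remainder contributes $O_1(n^2\iota)$. Since $\sum_i\widetilde x_i=0$, the terms $e_i+e_j$ contribute $2\sum_i\widetilde x_i^2e_i=O(n)$. Since $\sum_i\widetilde x_ix_i=|\widetilde x|^2+O(\sqrt n|e|)$, the interaction contributes $\gamma|\widetilde x|^4+O_1(n^2\iota)$.

It remains to bound the contribution of $Y$. Expand $\widetilde x_i\widetilde x_j$ in terms of $\widehat x_i$, $\widehat x_j$, and their bounded average. We obtain four sums $\sum_{i\ne j}\varphi(\widehat x_i,\widehat x_j)Y_{ij}$, with fixed smooth $\varphi$ and bounded coefficients. Expand each about $x$. The constant term is $O_1(n)$ because the residuals are uncorrelated. The linear term is the inner product of $e$ with a vector of expected squared norm $O(n^2)$, so it is $O_1(n^{3/2}\sqrt\iota)$. The remainder is $O(n|e|^2)$. All three are $O_1(n^2\iota)$. Thus $\widehat\gamma=\gamma+O_1(\iota)$ on the event $|\widetilde x|^2\ge cn$.

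\emph{Step 4: signed triangles.} Given the radii, $U_i$, and $U_j$, the pair $(z_{ik},z_{jk})$ is within $O(\sigma^2)$ of a standard Gaussian pair with correlation $W_{ij}$. The bivariate normal distribution function has derivative $\phi(r)\phi(r')$ in the correlation at zero. Therefore
\begin{equation}
 \E(Y_{ik}Y_{jk}\mid\text{radii},U_i,U_j)=W_{ij}\,\phi(r_{ik})\phi(r_{jk})+O(W_{ij}^2+\sigma^2).
 \label{eq:wedge}
\end{equation}
The total variation bound and Cauchy--Schwarz also give
\[
 \E(Y_{ij}W_{ij}\mid\text{radii})=-\sigma\,\E(z_{ij}\one\{z_{ij}\le r_{ij}\}\mid\text{radii})=\sigma\phi(r_{ij})+O(\sigma^2).
\]
A signed triangle thus has conditional mean $\sigma\phi(r_{ij})\phi(r_{jk})\phi(r_{ki})+O(\sigma^2)$. Only $O(n^4)$ pairs of triangles are dependent, so $\tr Y^3$ has conditional variance $O(n^4)$. As $\phi(r_{ij})-\widehat\phi_{ij}=O(\sigma+|e_i|+|e_j|)$, we conclude that
\[
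 \tr Y^3=\sigma\tr\widehat\phi^{\,3}+O_1(n^3\iota).
\]

Let $\Delta=\widehat Y-Y$. By \cref{eq:e,eq:residual}, $\E\|\Delta\|_F^2\le Cn^2\iota$. Both $\|Y\|_F$ and $\|\Delta\|_F$ are $O(n)$, so $\tr(Y\Delta^2)$ and $\tr\Delta^3$ are $O_1(n^3\iota)$. For $i\ne j$, the summands of $(Y^2)_{ij}$ are independent under the conditioning in \cref{eq:wedge}. That equation gives $\E\{(Y^2)_{ij}\}^2\le Cn^2\iota$. Since $\Delta$ has zero diagonal, Cauchy--Schwarz yields $\tr(Y^2\Delta)=O_1(n^3\iota)$. Finally, $\tr\widehat\phi^{\,3}\ge cn^3$, and so $\widehat\sigma_A=\sigma+O_1(\iota)$.

Since $\gamma/\sigma=1+p$ is bounded, Steps 2--4 bound the truncated loss in expectation by $C\iota/\sigma$. This is the stated rate.
\end{proof}

\subsection{Anisotropic directions}

The graph estimator reads $\sigma$ from triangles, which uses isotropy. The label estimator reads it from the skewness in \cref{eq:preview}, which a single threshold does not display. No other graph statistic can fill this gap.

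\begin{proposition}[One graph does not suffice]
\label{prop:nograph}
Let $d$ and $\Lambda$ exceed an absolute constant. For all $p_0,p_1\in(0,1]$, every $n$, and every $\varepsilon>0$, there are two admissible models with these values of $p$, with $D\asymp d$, $\delta=O(d^{-1/2})$, $|\xi|=1$, and thresholds $|t|\le1$, whose graphs on $n$ vertices are within total variation distance $\varepsilon$.
\end{proposition}

\begin{proof}
For $p\in(0,1]$, let $b$ solve
\[
 b\left\{1+p\,\frac{1+b^2}{1-b^2}\right\}=d^{-1/2}.
\]
Then $1/3\le b\sqrt d\le1$. Take the two-point shell with parameters $(p,b)$. Give it padded directions with $\delta_*=0$ and $h_*^2=b\sqrt d/\{2(1+b^2)\}\in[1/7,1/2]$. The model is admissible by \cref{lem:padded}. Join $i$ and $j$ when $M_{ij}\le(1-b^2)^2/(1+b^2)$, which corresponds to $t=O(d^{-1/2})$.

By \cref{eq:two-point}, an edge is present exactly when
\[
 \langle V_i,V_j\rangle+\frac{W_{ij}'}{h_*^2}\ \ge\
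 \begin{cases}4\xi_i/\sqrt d,&\xi_i=\xi_j,\\ 4/d,&\xi_i\ne\xi_j.\end{cases}
\]
The right side does not depend on $p$. As $d'\to\infty$, $W_{ij}'\to0$ in probability, and $\langle V_i,V_j\rangle$ has a density. For fixed $n$, the law of the graph therefore converges to a limit that does not depend on $p$.
\end{proof}

For fixed $p_0\ne p_1$ and large $d$, \cref{thm:upper} separates these same models from their labels once $n\gg\sqrt d$.

\section{Discussion and limitations}

The common master curve of \cite{deng2026} describes comparisons among a fixed number of points. For well-conditioned directions, curvature stays hidden until the number of pairs reaches the dimension. Past that point, the labels determine it without any calibration. The following questions remain.
\begin{enumerate}
 \item \textbf{Structural assumptions.} Some restriction on the sampling law is unavoidable. On a horosphere of hyperbolic space, the ambient distance is an increasing function of a Euclidean distance. Every Euclidean data set thus has a hyperbolic copy with the same labels. We do not know the weakest useful replacement for independence and central symmetry.
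 \item \textbf{Large samples and dominant spikes.} The term $\delta$ in \cref{thm:upper} does not decrease with $n$. We claim no optimality for $n\gg D$, and no consistency when a few eigenvalues dominate $\tr\Sigma^2$.
 \item \textbf{Other shell regimes.} The rates for $\lambda\to0$ and $\lambda\to\infty$ are not determined here.
 \item \textbf{Large negative curvature.} Since $p\sim4e^{-2\sqrt\chi}$, \cref{thm:iso-lower} shows that the required sample size grows exponentially in $\sqrt\chi$, within the range $n\le d/2$. This holds for every estimator.
 \item \textbf{Constants and noise.} The weights were chosen for a short proof, and the constants are not optimized. The results assume exact labels and dense graphs. We report no numerical experiments.
\end{enumerate}

\appendix
\section{Regularity of anisotropic Gaussian directions}
\label[appendix]{app:acg}

We prove \cref{prop:acg}. Normalize $\tr\Sigma=1$ and write $\delta=\delta_\Sigma$. H\"older's inequality gives $(\tr\Sigma^2)^3\le\tr\Sigma^4$, so $\sigma\le\delta$. Also $\|\Sigma\|\le\sigma$ and $\|\Sigma\|^2\le\delta\sigma^2$. Write $Y\lesssim a$ if the $L^r$ norm of $Y$ is at most $Ca$ for all $r$ up to a sufficiently large absolute constant. Such bounds can be multiplied a bounded number of times, by H\"older's inequality.

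We use two facts about Gaussian quadratic forms. First, $g^\top Ag-\tr A\lesssim\|A\|_F$, and $g^\top Ag'\lesssim\|A\|_F$ for an independent copy $g'$. Second, if $A\succeq0$, $\tr A=1$, and $\|A\|\le1/m$, then concavity of the logarithm gives $\E e^{-tg^\top Ag}\le(1+2t/m)^{-m/2}$. Integrating against $t^{r-1}dt$ shows that $(g^\top Ag)^{-1}\lesssim1$ once $m$ is large enough.

For $N=|\Sigma^{1/2}g|$, these facts give $N^2-1\lesssim\sigma$ and $N^{-1}\lesssim1$. It follows that $z_{01}\lesssim1$, which is the moment condition. If $\Pi$ is an orthogonal projection of corank at most seven, independent of $g$, then $\tr(\Sigma\Pi\Sigma)\ge\sigma^2(1-7\delta)$ and $\|\Sigma\Pi\Sigma\|\le\delta\sigma^2$. Hence
\begin{equation}
 |\Pi\Sigma g|^{-1}\lesssim\sigma^{-1}.
 \label{eq:negative}
\end{equation}

Let $g$ generate $U_0$ and let $g_k$ generate $U_k$, $1\le k\le7$, with corresponding norms $N_k$. Let $\mathsf C$ be the matrix with columns $\mathsf c_k=-\Sigma g_k/(\sigma N_k)$. The vector $z=(z_{01},\ldots,z_{07})$ equals $\mathsf C^\top g/N$. The matrix $\Gamma=\mathsf C^\top\mathsf C$ has entries $g_k^\top\Sigma^2g_l/(\sigma^2N_kN_l)$, so $\|\Gamma-I\|\lesssim\delta$. The entry $(\Gamma^{-1})_{kk}$ is the inverse squared distance from $\mathsf c_k$ to the span of the other columns. By \cref{eq:negative}, $\|\Gamma^{-1}\|\lesssim1$, and thus $\|\Gamma^{-1}-I\|\lesssim\delta$.

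Let $\mathsf c_k^*$ be the columns of $\mathsf C\Gamma^{-1}$. Since $|\Sigma\mathsf c_k|\lesssim\sqrt{\tr\Sigma^4}/\sigma=\delta\sigma$, we also have $|\Sigma\mathsf c_k^*|\lesssim\delta\sigma$. Condition on $U_1,\ldots,U_7$, and let $\Pi$ project onto the orthogonal complement of the columns of $\mathsf C$. Define
\[
 q=\Pi\Sigma g,\qquad l_k=g^\top\Sigma\mathsf c_k^*,\qquad
 v_k=N\left(\mathsf c_k^*-\frac{l_k\,q}{|q|^2}\right).
\]
Because $v_k^\top\Sigma g=0$, the norm $N$ is constant along the vector field $v_k$. The derivative of $z$ along $v_k$ is therefore $\mathsf C^\top v_k/N$, the $k$th coordinate vector. Gaussian integration by parts gives $\E\,\partial_k\psi(z)=\E\,\psi(z)\zeta_k$, conditionally on $U_1,\ldots,U_7$, where
\[
 \zeta_k=g^\top v_k-\dive v_k
 =N^2(\Gamma^{-1}z)_k-N\left\{\frac{l_k(g^\top\Pi\Sigma g-\tr\Pi\Sigma)}{|q|^2}
 -\frac{q^\top\Sigma\mathsf c_k^*}{|q|^2}+\frac{2l_k\,q^\top\Sigma q}{|q|^4}\right\}.
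\]
The singularity at $q=0$ gives no boundary term: cut off at $|q|=t$, let $t\to0$, and use the negative moments in \cref{eq:negative}.

The first term differs from $z_k$ by a quantity $\lesssim\delta$. For the others, we have $l_k\lesssim\delta\sigma$, $g^\top\Pi\Sigma g-\tr\Pi\Sigma\lesssim\sigma$, $|q|^{-1}\lesssim\sigma^{-1}$, and $q^\top\Sigma q\le\sigma|q|^2$. Each of the three terms in braces is thus $\lesssim\delta$. Hence $\E|\zeta-z|^2\le C\delta^2$, and \cref{eq:score-criterion} gives the Fisher-information bound. Central symmetry is clear. \qed

\end{document}
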